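# The critical dimension for convergence in sup-norm of convex M-estimators on linear models with subpolynomial Lebesgue constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in the worst case, how large a linear model can be before convex M-estimators stop converging in sup-norm. The design is random, the noise is heteroscedastic and the model may be misspecified. The contrast need not be differentiable, but it must have a locally bounded score and a smooth, curved conditional risk. The model enters only through its maximal leverage $N$, usually of the order of its dimension, and its Lebesgue constant $\Lambda$. Suppose that $\Lambda\to\infty$ with $\ln\Lambda=o(\ln n)$, and write
$$N=n\exp\big(-\gamma\sqrt{2\ln n\,\ln\Lambda}\big).$$
For $\gamma>2$, the estimator is uniformly asymptotically linear. For $1<\gamma\le2$, its worst-case error is $(N/n)^{1-1/\gamma+o(1)}$. For $\gamma<1$, it can be inconsistent. The lower bounds are attained by support vector regression with symmetric noise on a well-specified model. When $\Lambda$ is bounded by a large enough constant, the critical size is $n\exp(-\Theta(\sqrt{\ln n}))$, even if the model has a localized basis. Hence the range $n/(\ln n)^2$ known for least squares does not extend to all convex contrasts.

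Keywords: M-estimators, sup-norm, finite-dimensional models, localized basis, Lebesgue constant, Bahadur representation.

## 1 Introduction

Convergence in sup-norm allows a contrast to be expanded at all design points at once. For this reason it became a central step in Saumard's analysis of the slope heuristics of Birgé and Massart [6] and Arlot and Massart [1]. In [20], Saumard formulates the sup-norm problem for general M-estimators and solves it for least squares. On a model of dimension $D$ with a *strongly localized* basis, he obtains the rate $\sqrt{D\ln n/n}$ up to $D$ of order $n/(\ln n)^2$, with further logarithms for multiscale bases; see also [16]. This leaves two questions. Does the same range hold for other contrasts? And is the weaker notion of a localized basis [5] enough?

For least squares, much is known about the role of the Lebesgue constant of the projection onto the model. See Huang [12], Belloni et al. [4], Chen and Christensen [8], and Maran and Szepesvári [15].

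For contrasts with kinks, the known ranges are much smaller. The usual proof, as in He and Shao [11], bounds the remainder of a linear expansion in $L_2$ and loses a factor $\sqrt D$ on passing to the sup-norm. Up to logarithms, uniform results for quantile regression require $D^4\ll n$ in Belloni et al. [3] and $D^3\ll n$ in Luo and Zhou [14], who allow dependent data. Cattaneo, Feng and Shigida [7] reach $D^2\ll n$ for locally supported bases. They reach $D\ll n$ when the problem splits over cells or the loss is smooth and strongly convex, and they ask whether this last range is general for such bases.

We make no assumption on a basis, and we find a threshold that is neither a power of $n$ nor $n$ divided by a power of $\ln n$. Up to powers of $\Lambda\ln n$, and provided that the following quantity is small, the estimator differs from its linear term in sup-norm by at most
$$\Big(\frac Nn\Big)^{3/4}+\frac Nn\exp\Big((1+\eta)\sqrt{2\ln N\,\ln (L\Lambda)}\Big).$$
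Here $\eta>0$ is arbitrary and $L$ is a constant. The first term has the classical exponent of Bahadur [2]. The second is, to our knowledge, new, and we prove that it is attained. It comes from a cascade: a coefficient moves at no empirical cost because many smaller moves of other coefficients compensate for it, and each of these is compensated in turn. The cascade can occur on a localized basis with bounded Lebesgue constant, where least squares behaves normally.

Sharpness is meant over the whole class of contrasts and models. We do not claim that the second term is present for a given contrast, such as the quantile loss, or for a given basis, such as splines.

The upper bound rests on two devices. First, we reveal the observations in stages, holding back those whose score varies near the current fit. This is related to the sampling algorithms of Floyd and Rivest [10] and Portnoy and Koenker [17]. Second, we localize the estimator in a convex body that interpolates between $L_2$ and $L_\infty$, in the manner of Peetre's $K$-functional [9].

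Section 2 gives the framework, and Section 3 reduces the problem to an inclusion of convex sets. Section 4 states the upper and lower bounds, with examples. Section 5 derives the critical dimension. The two theorems are proved in Sections 6 and 7.

## 2 Regression framework

Let $\xi_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with law $P$ on $\mathcal Z=\mathcal X\times\mathbb R$, and let $P_n$ be their empirical measure. Let $M$ be a linear space of bounded measurable functions on $\mathcal X$, of dimension $D$, that embeds in $L_2(P^X)$. We consider a contrast
$$K(s)(z)=\rho(z,s(x)),\qquad z=(x,y),$$
where $\rho(z,\cdot):\mathbb R\to\mathbb R$ is convex. Let $s_M$ minimize the risk $P(Ks)$ over $M$. An M-estimator $s_n$ is any minimizer of $P_n(Ks)$ over $M$.

The score $\psi(z,t)$ is the right derivative of $t\mapsto\rho(z,s_M(x)+t)$. For a function $v$ on $\mathcal X$, we write $\psi(v)$ for $z\mapsto\psi(z,v(x))$. We write $P(f|x)$ for the conditional mean of $f$ given $X=x$.

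**(Ac)** There is $A\ge1$ such that, almost surely, the following holds on $|t|\le1/A$. We have $|\psi(z,t)|\le A$. The function $t\mapsto P(\psi(\cdot,t)|x)$ has an $A$-Lipschitz derivative, whose value $w(x)$ at $t=0$ lies in $[1/A,A]$.

This covers least squares and logistic regression when $Y$ and $s_M$ are bounded. It covers quantile regression when the conditional density of $Y$ is Lipschitz, bounded, and bounded below near $s_M(x)$.

We equip $M$ with the inner product $\langle f,g\rangle=P(wfg)$ and its norm $\|\cdot\|_2$. The unit balls of $M$ for $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are $B_2$ and $B_\infty$. For an orthonormal basis $(\varphi_j)$, let $\Phi_x=\sum_j\varphi_j(x)\varphi_j$ be the reproducing kernel.

**(Am)** The numbers $N,\Lambda\ge2$ satisfy $\Phi_x(x)\le N$ and $P(w|\Phi_x|)\le\Lambda$ for all $x$.

Thus $\|g\|_\infty\le\sqrt N\|g\|_2$ on $M$, and $D\le AN$. The orthogonal projection $\Pi$ onto $M$ satisfies $\|\Pi a\|_\infty\le\Lambda\|a\|_\infty$. If $N\le n$ and $p\ge\ln n\ge1$, Hölder's inequality applied to $g(x)=P(w\Phi_xg)$ gives
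$$\|g\|_\infty\le\Lambda(AN)^{1/p}\|g\|_{L_p(P^X)}\le eA\Lambda\|g\|_{L_p(P^X)},\qquad g\in M.\tag{1}$$

For a signed measure $\mu$ and a function $f$ on $\mathcal Z$, define $\Pi_\mu f\in M$ by $(\Pi_\mu f)(x)=\mu(f\Phi_x)$. Equivalently, $\langle\Pi_\mu f,g\rangle=\mu(fg)$ for all $g\in M$. Optimality of $s_M$ gives $\Pi_P\psi(0)=0$. The linear term of the estimator is
$$u_n=-\Pi_{P_n}\psi(0).$$
By Bernstein's inequality, $(\mathbb E|u_n(x)|^p)^{1/p}\le L_A(\sqrt{pN/n}+pN/n)$. Use (1) and Markov's inequality with $p=(1+\alpha)\ln n$. If $N\ln n\le n$, then with probability at least $1-n^{-\alpha}$,
$$\|u_n\|_\infty\le L_{A,\alpha}\Lambda\sqrt{N\ln n/n}.\tag{2}$$
By a union bound, the factor $\Lambda$ can be dropped if polynomially many points determine the sup-norm on $M$ up to a constant.

## 3 The problem of convergence in sup-norm

Set
$$F(v)=P_nK(s_M+v),\qquad G(v)=\Pi_{P_n}\psi(v).$$
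The function $F$ is convex on $M$, and $G(v)$ is a subgradient at $v$. Let $v\in M$, and let $\mathcal C$ be a symmetric convex body in $M$. We shall use the following criterion:
$$\text{if }\ G(v+e)-e\in\tfrac12\mathcal C\ \text{ for all }e\in\mathcal C,\quad\text{then}\quad\emptyset\ne\arg\min F\subset v+\tfrac12\mathcal C.\tag{3}$$

To prove it, recall that the subdifferential is the convex hull of the limits of nearby gradients [19, Theorem 25.6]. The hypothesis therefore gives $\partial F(v+e)-e\subset\frac12\mathcal C$ for every interior point $e$ of $\mathcal C$. In particular, an interior point with $-\tau e\in\partial F(v+e)$ for some $\tau\ge0$ lies in $\frac12\mathcal C$.

For $\tau>0$, let $e_\tau$ minimize $F(v+e)+\frac\tau2\|e\|_2^2$. This point is continuous in $\tau$ and tends to $0$ as $\tau\to\infty$, so it never leaves $\frac12\mathcal C$. A limit point as $\tau\to0$ gives a minimizer of $F$. Finally, $\arg\min F-v$ is convex and does not meet $\operatorname{int}\mathcal C\setminus\frac12\mathcal C$. This proves (3).

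The task is to choose $v$ and $\mathcal C$. A ball in sup-norm is not suitable, since the map $e\mapsto G(v+e)-e$ can enlarge it by a factor of order $\Lambda$. We show that, at amplitude $t$, this loss comes with a gain of about $\sqrt{N/(nt)}$ in $L_2$. After $k$ steps the loss is about $\Lambda^k$, while the accumulated gain is about $\Lambda^{-k^2/4}$. The gain offsets the factor $\sqrt N$ between the two norms when $k\approx\sqrt{2\ln N/\ln\Lambda}$. This leads to the quantity
$$\Gamma(N,\Lambda)=\exp\sqrt{2\ln N\,\ln\Lambda}.$$

## 4 Results

### 4.1 A structural theorem

**Theorem 1.** *Assume (Ac) and (Am), and let $\alpha>0$ and $\eta\in(0,1]$. There are constants $L=L(A,\eta)\ge1$ and $\nu=\nu(\eta)$ with the following property. Suppose that*
$$R_n:=(\Lambda\ln n)^{\nu}\left[\Big(\frac Nn\Big)^{3/4}+\frac Nn\,\Gamma(N,L\Lambda)^{1+\eta}\right]\le1$$
*and that $n\ge n_0(A,\eta,\alpha)$. Then, with probability at least $1-n^{-\alpha}$, M-estimators exist and each of them satisfies*
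$$\|s_n-s_M-u_n\|_\infty\le R_n.$$

### 4.2 A matching lower bound

We now use Vapnik's insensitive contrast [22], $\rho(z,t)=(|y-t|-1)_+$.

**Theorem 2.** *Let $n$ exceed an absolute constant. Let $\lambda\ge2$ and $D$ be integers with $(\lambda\ln n)^7\le D\le n$. There are a law $P$ and a model $M$ of dimension $D$ with the following properties.*

*(i) Given $X$, the response is symmetric and bounded by $2$, and $s_M=0$ minimizes the risk among all functions. Assumptions (Ac) and (Am) hold with $A=2$, $N=8D$ and $\Lambda=8\lambda$.*

*(ii) The model has an orthonormal basis $(\phi_a)$ in $L_2(P^X)$ that is localized:*
$$\Big\|\sum_a\beta_a\phi_a\Big\|_\infty\le4\lambda\sqrt D\max_a|\beta_a|.$$

*(iii) With probability $1-O(n^{-1/2})$, we have $\|u_n\|_\infty\le4/n$, and every M-estimator satisfies*
$$\|s_n-s_M\|_\infty\ge\min\left\{\frac13,\ \frac Dn\,\frac{\Gamma(D,\lambda)}{(\lambda\ln n)^7}\right\}.$$

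The failure is due to the contrast. Take $\lambda=2$ and $D\ln n=o(n)$, and apply least squares to the same data. With high probability the empirical Gram matrix is close to the true one. Given the design, the estimated coefficients are centered and sub-Gaussian. So (ii) gives the usual rate $\sqrt{D\ln n/n}$.

In the construction, the noise exactly fills the insensitive zone at all design points but one, as in consistent reconstruction from quantized data [18]. The score at $s_M$ vanishes at those points. We do not know whether the lower bound persists if the conditional variance of the score is bounded below.

### 4.3 Examples and corollaries

**Corollary 3.** *Fix $A$, $\Lambda$ and $\alpha$. There are constants $c$ and $L'$ such that, under (Ac) and (Am), if $N\le n\exp(-c\sqrt{\ln n})$ and $n$ is large, then with probability at least $1-n^{-\alpha}$ every M-estimator satisfies*
$$\|s_n-s_M\|_\infty\le L'\sqrt{N\ln n/n}.$$
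*Conversely, for $n\exp(-\sqrt{\ln n})\le D\le n$, there are examples with $A=2$, $N=8D$, $\Lambda=16$ and a localized basis with constant $8$, in which every M-estimator has error at least $1/3$ with probability tending to one.*

**Proof.** For the first part, use (2) and Theorem 1 with $\eta=1$. If $c$ is large enough, then $R_n\le\sqrt{N/n}$. For the second part, take $\lambda=2$ in Theorem 2 and note that $\sqrt{2\ln2}>1$. ■

In the following examples (Ac) holds, $\mathcal X=[0,1]^d$ with $d$ fixed, and the design density $f$ is bounded above and below.

*Splines.* For tensor-product splines of fixed order with uniform knots, $N=O(D)$ and $\Lambda=O(1)$ [12]. We obtain the rate $\sqrt{D\ln n/n}$ for $D\le n\exp(-c\sqrt{\ln n})$, in particular for quantile regression at a fixed level. This improves the condition $D^2\ll n$ of [7], though it stops short of the polylogarithmic range asked for there.

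*Additive splines.* Let $M=M_1+\dots+M_d$, where $M_j$ is such a spline space in the variable $x_j$, with projection $\Pi_j$. Then $N=O(D)$. For $|a|\le1$, write $\Pi a=\sum_jg_j$ with $g_j\in M_j$ and $\|g_j\|_2=O(1)$. We have $g_j=\Pi_j(a-\sum_{l\ne j}g_l)$. Under the weight $wf$, the conditional mean of $g_l$ given $x_j$ is bounded by $O(\|g_l\|_2)$. Hence $\Lambda=O(1)$, and the same conclusion holds.

*Trigonometric polynomials.* Let $d=1$, and suppose that $\varpi=wf$ is periodic and Lipschitz. Let $S$ be the Fourier partial sum operator onto $M$. For $g=\Pi a$ with $|a|\le1$, we have $S(\varpi g)=S(\varpi a)$, and so
$$\varpi g=S(\varpi a)+(\varpi S-S\varpi)g.$$
The commutator has a bounded kernel, so $\Lambda=O(\ln D)$. Also $N=O(D)$, and a grid of $O(D)$ points determines the sup-norm up to a constant. Theorem 1 gives the rate $\sqrt{D\ln n/n}$ for $D\le n\exp(-c\sqrt{\ln n\ln\ln n})$.

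## 5 Application to the critical dimension

Fix $A\ge2$. Consider sequences $N_n,\Lambda_n\ge2$ such that
$$\Lambda_n\to\infty,\qquad\ln\Lambda_n=o(\ln n),\qquad\frac{\ln(n/N_n)}{\sqrt{2\ln n\,\ln\Lambda_n}}\to\gamma\in(0,\infty].$$
Put $h_n=N_n/n$. Call a sequence of contrasts, laws and models *admissible* if it satisfies (Ac) and (Am) with $A$, $N_n$ and $\Lambda_n$.

**Corollary 4.** *The following statements hold for every M-estimator, with probability tending to one.*

*(i) If $\gamma>2$, every admissible sequence satisfies $\|s_n-s_M-u_n\|_\infty=o(\sqrt{h_n})$.*

*(ii) If $1<\gamma\le2$, every admissible sequence satisfies*
$$\|s_n-s_M\|_\infty\le h_n^{1-1/\gamma-o(1)}.$$
*Some admissible sequence has $\|s_n-s_M\|_\infty\ge h_n^{1-1/\gamma+o(1)}$ and $\|u_n\|_\infty\le4/n$.*

*(iii) If $\gamma<1$, some admissible sequence has $\|s_n-s_M\|_\infty\ge1/3$.*

**Proof.** We have $\Lambda_n\ln n=h_n^{-o(1)}$. For fixed $L$, we also have $\Gamma(N_n,L\Lambda_n)\le h_n^{-1/\gamma-o(1)}$. The upper bounds follow from (2) and Theorem 1, since $\eta$ is arbitrary.

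For the lower bounds $\gamma$ is finite, so $\ln N_n\sim\ln n$. Apply Theorem 2 with $D=\lfloor N_n/8\rfloor$ and $\lambda=\lfloor\Lambda_n/8\rfloor$. Then $\Gamma(D,\lambda)=h_n^{-1/\gamma+o(1)}$. ■

Consistency and asymptotic linearity therefore have distinct worst-case thresholds, at $\gamma=1$ and $\gamma=2$.

## 6 Proof of Theorem 1

### 6.1 Conventions

Choose an integer $J$ such that $\kappa:=2^{-J-1}\le\eta/8$. Set
$$c=1+\frac4\kappa,\qquad h=\frac Nn,\qquad\ell=\Lambda\ln n,\qquad H=\ell^{2J+c+8}h,\qquad\nu=2J+c+12.$$
The hypothesis $R_n\le1$ gives $H\le\ell^{-4}$. Put
$$d_l=H^{1-2^{-l-1}},\qquad\text{so that}\qquad d_0=\sqrt H,\quad d_{l+1}=\sqrt{Hd_l},\quad d_J=H^{1-\kappa}.$$

Constants $C$ depend only on $(A,\eta)$, and $n$ is large in terms of $(A,\eta)$. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decays faster than every power of $n$, uniformly under our assumptions. We write $a^{[T]}$ for $a$ truncated to $[-T,T]$.

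We replace the sample by a Poisson process of intensity $nP$, keeping the normalization $1/n$ in $P_n$. This process has exactly $n$ points with probability at least $1/(3\sqrt n)$. So it suffices to prove the conclusion w.o.p. in the Poisson model.

We also replace $\psi(z,t)$ by $\psi(z,t^{[1/A]})$. This is harmless, because (3) will only be applied where $\|v+e\|_\infty\le1/A$. Define the oscillation
$$\omega(v,r)=\psi(v+r)-\psi(v-r).$$
By monotonicity, $|\psi(v')-\psi(v'')|\le\omega(v,r)$ wherever $v'$ and $v''$ are within $r$ of $v$. By (Ac),
$$0\le\omega(v,r)\le2A,\qquad P(\omega(v,r)|x)\le4Ar.$$
When a function is random, $P$ integrates only its argument $z$.

For $v,e\in M$ with $\|v\|_\infty+\|e\|_\infty\le1/A$, (Ac) also gives
$$Q(v,e):=\Pi_P\big(\psi(v+e)-\psi(v)\big)-e=\Pi r,\qquad|r|\le A^2(\|v\|_\infty+\|e\|_\infty)\,|e|,\tag{4}$$
for some function $r$. By definition,
$$G(v+e)-e=G(v)+Q(v,e)+\Pi_{P_n-P}\big(\psi(v+e)-\psi(v)\big).\tag{5}$$
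The center in (3) will be $v_J$, where
$$v_0=0,\qquad v_{l+1}=v_l-G(v_l).$$
Note that $v_1=u_n$.

### 6.2 Concentration for a weighted subsample

Let $h\ell^2\le\delta\le1$. Let $\pi:\mathcal Z\to[\delta,1]$ be deterministic, with $P(\pi|x)\le C\delta$. For a Poisson process $(\zeta_i)$ of intensity $n\pi\,dP$, let $P^\pi$ be the measure giving mass $1/(n\pi(\zeta_i))$ to each $\zeta_i$. Its mean is $P$. Put
$$\Delta(f,g)=|(P^\pi-P)(fg)|+|(P^\pi-P)(f|g|)|.$$

**Lemma 5.** *The following hold for deterministic functions.*

*(a) If $|f|\le2A\pi$, then w.o.p. $\sup_x\Delta(f,\Phi_x)\le C\ell\sqrt{h\delta}$.*

*(b) For $\sigma,t>0$, the ball $\sigma B_2$ has a finite $t$-net $\mathcal N\subset\sigma B_2$ in sup-norm, not depending on $\pi$, with the following property. If $|f_b|\le2A\pi\mathbf 1_{|b|>t}$ for all $b\in\mathcal N$, then w.o.p.*
$$\max_{b\in\mathcal N}\sup_{g\in B_2}\Delta(f_b,g)\le C\ell\sqrt{h\delta}\,\frac\sigma t.$$

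*(c) W.o.p., $P_ng^2\le C\|g\|_2^2$ for all $g\in M$.*

**Proof.** We bound moments of order $p=(\ln n)^2$ and use Markov's inequality. Symmetrize with an independent copy. This replaces $(P^\pi-P)(fg)$ by
$$\frac1n\sum_i\varepsilon_ic_ig(\zeta_i),\qquad c_i=\frac{f(\zeta_i)}{\pi(\zeta_i)},$$
where the $\varepsilon_i$ are independent signs and the intensity is now $2n\pi\,dP$. The same holds with $|g|$ in place of $g$. By the contraction principle [13, Theorem 4.12], passing from $g$ to $|g|$ multiplies the conditional $L_q$ norms of the supremum by at most $2$, for $q\ge1$.

Let $V=\sup_{g\in B_2}n^{-1}\sum_ig(\zeta_i)^2$, and let $\varphi$ be the vector of basis functions. The matrices $\varphi(\zeta_i)\varphi(\zeta_i)^{\mathsf T}/N$ lie between $0$ and the identity. Their sum has a mean of norm at most $C\delta/h$. Apply the matrix Laplace transform bound [21] conditionally on the number of points, and then average. This gives
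$$\mathbb Ee^{V/h}\le De^{C\delta/h}.$$
Hence $(\mathbb EV^p)^{1/p}\le C\delta$. Taking $\pi=\delta=1$ proves (c).

For (a), fix $x$ and take $g=\Phi_x$. By Khintchine's inequality, the conditional $L_p$ norm of the sum is at most $C\sqrt{phV}$. As a function of $x$, the sum belongs to $M$. By (1) and Fubini's theorem, its sup-norm has $L_p$ norm at most $C\Lambda\sqrt{ph\delta}=C\ell\sqrt{h\delta}$.

For (b), let $W$ be a standard Gaussian vector of $(M,\|\cdot\|_2)$. By (1), $\mathbb E\|W\|_\infty\le C\ell\sqrt N$. The dual Sudakov inequality [13, Section 3.3] gives a net with
$$\ln|\mathcal N|\le C(\sigma/t)^2(\mathbb E\|W\|_\infty)^2\le C\ell^2N\sigma^2/t^2.$$
We may assume that $\sqrt N\sigma>t$, since otherwise every $f_b$ vanishes.

Fix $b$ and condition on the points. We have $\sum_ic_i^2\le CnV\sigma^2/t^2$. So the supremum over $B_2$, with $g$ or with $|g|$, has conditional mean at most $C\sqrt{hV}\sigma/t$. It is a supremum of linear forms in the signs, each of Euclidean norm at most $C\sqrt{V/n}$. It is therefore sub-Gaussian at that scale [13, Theorem 4.7]. The maximum over $b$ has conditional $L_p$ norm at most
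$$C\sqrt{hV}\,\frac\sigma t+C\sqrt{\frac Vn}\sqrt{\ln|\mathcal N|+p}\le C\ell\sqrt{hV}\,\frac\sigma t.$$
The moment bound on $V$ completes the proof. ■

We shall use (a) in the following form. If $0\le a\le2A\pi$, $P(a|x)\le Cr$ and $r\ge\ell\sqrt{h\delta}$, then w.o.p.
$$\sup_x(P^\pi+P)(a|\Phi_x|)\le C\Lambda r.\tag{6}$$

### 6.3 Revealing the sample in stages

Attach independent uniform marks $U_i\in[0,1]$ to the data. A *screen* is a pair $(\pi,\mathcal F)$ constructed as follows. Start with $\pi=1$ and the trivial $\sigma$-field. From a screen $(\pi,\mathcal F)$, choose an $\mathcal F$-measurable function $\pi'$ with $1/n\le\pi'\le\pi$. Let $\mathcal F'$ be generated by $\mathcal F$ and the marked points with $U_i>\pi'(\xi_i)$. Then $(\pi',\mathcal F')$ is again a screen.

Points with $U_i\le\pi(\xi_i)$ are called *hidden*. By induction and the independence property of Poisson processes, given $\mathcal F$ the hidden marked points form a Poisson process of intensity $n\mathbf 1_{u\le\pi(z)}\,dP(z)\,du$. We build $P^\pi$ from them. Lemma 5 and (6) then apply conditionally on $\mathcal F$, to $\mathcal F$-measurable functions.

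Given $\mathcal F$ and the data, the hidden marks are independent and uniform on $[0,\pi(\xi_i)]$. So the conditional mean of $P^{\pi'}$ is $P^\pi$. By induction,
$$\mathbb E[P^\pi\mid\text{data}]=P_n.$$

This gives an *averaging principle*. Let $\Psi(\mu)\ge0$ be convex in $\mu$, determined by the data, and bounded by $n^C(1+\mu(\mathcal Z))$. Then
$$\Psi(P^\pi)\le1\ \text{w.o.p.}\quad\Longrightarrow\quad\Psi(P_n)\le2\ \text{w.o.p.}\tag{7}$$
Indeed, Jensen's inequality gives
$$\Psi(P_n)\le1+\mathbb E\big[\Psi(P^\pi)\mathbf 1_{\Psi(P^\pi)>1}\mid\text{data}\big].$$
The mass of $P^\pi$ is at most the number of data points. By the Cauchy–Schwarz inequality, the last term thus has an expectation smaller than any power of $1/n$. Markov's inequality proves (7). In each use below, the polynomial bound on $\Psi$ follows from $|\psi|\le A$, $|\Phi_x|\le N$ and the fact that all sup-norm scales are at least $1/n$.

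Call a screen a *$\delta$-screen* if $\pi\ge\delta$, $P(\pi|x)\le C\delta$, and w.o.p.
$$\omega(v_l,\delta)\le2A\pi\quad\text{on }\mathcal Z,\qquad0\le l\le J.$$

**Lemma 6.** *For each $\delta\in[d_J,1]$, there are a $\delta$-screen and $\mathcal F$-measurable elements $\hat v_0,\dots,\hat v_J$ of $M$ such that, w.o.p.,*
$$\max_{l\le J}\|v_l-\hat v_l\|_\infty\le\ell^{J+2}\sqrt{h\delta}.$$

**Proof.** We first show that every $\delta$-screen admits such approximations. Put $\hat v_0=0$ and
$$\hat v_{l+1}=\hat v_l-G(\hat v_l)+\Pi_{P^\pi-P}\big(\pi\psi(\hat v_l)\big).$$
The contributions of the hidden points cancel, so $\hat v_{l+1}$ is $\mathcal F$-measurable.

Let $r_l=\ell^{l+2}\sqrt{h\delta}$. For $l\le J$ we have $r_l\le\sqrt{H\delta}\le\delta$. Suppose that $\|v_l-\hat v_l\|_\infty\le r_l$ w.o.p. Then, w.o.p.,
$$\omega(v_l,r_l)\le\omega(\hat v_l,2r_l)\wedge2A\pi.$$
The right side is $\mathcal F$-measurable, so (6) applies to it. The left side is determined by the data, so (7) yields, w.o.p.,
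$$\|G(v_l)-G(\hat v_l)\|_\infty\le\sup_xP_n\big(\omega(v_l,r_l)|\Phi_x|\big)\le C\Lambda r_l.$$
With Lemma 5(a), we get
$$\|v_{l+1}-\hat v_{l+1}\|_\infty\le r_l+C\Lambda r_l+C\ell\sqrt{h\delta}\le r_{l+1}.$$

We now construct the screens. The trivial screen is a $1$-screen. Given a $\delta$-screen and $\delta'\in[\sqrt{H\delta},\delta]$, put
$$\pi'=\pi\wedge\Big(\delta'+\sum_{l=0}^J\omega(\hat v_l,2\delta')\Big).$$
Then $\pi'\ge\delta'$ and $P(\pi'|x)\le C\delta'$. Also, w.o.p.,
$$\omega(v_l,\delta')\le\omega(v_l,\delta)\wedge\omega(\hat v_l,2\delta')\le2A\pi'.$$
So $\pi'$ defines a $\delta'$-screen. Every value in $[d_J,1]$ is reached in at most $J+1$ steps. ■

**Lemma 7.** *W.o.p., $\|G(v_l)\|_\infty\le d_l$ for $0\le l\le J$. In particular, $\|v_l\|_\infty\le J\sqrt H$ and $\|v_J-u_n\|_\infty\le JH^{3/4}$.*

**Proof.** The case $l=0$ is Lemma 5(a) with $\pi=1$. Suppose that the bound holds up to an index $l<J$. Apply (5) with $v=v_l$ and $e=-G(v_l)$:
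$$G(v_{l+1})=Q(v_l,e)+\Pi_{P_n-P}\big(\psi(v_{l+1})-\psi(v_l)\big).$$
By (4) and $H\le\ell^{-4}$,
$$\|Q(v_l,e)\|_\infty\le C\Lambda\sqrt H\,d_l\le C\Lambda H^{1/4}d_{l+1}\le d_{l+1}/2.$$

For the second term, take the screen of Lemma 6 with $\delta=2d_l$. Its approximation error is $r=\ell^{J+2}\sqrt{2hd_l}\le d_{l+1}/\ell^2$. W.o.p., the functions $v_{l+1}$, $\hat v_l$ and $\hat v_{l+1}$ are all within $2d_l$ of $v_l$. Let $f$ be $\psi(\hat v_{l+1})-\psi(\hat v_l)$ truncated at $2A\pi$. Then, w.o.p.,
$$|\psi(v_{l+1})-\psi(v_l)-f|\le\sum_{i=l}^{l+1}\big(\omega(\hat v_i,r)\wedge2A\pi\big).$$
Lemma 5(a) and (6) give
$$\big\|\Pi_{P^\pi-P}\big(\psi(v_{l+1})-\psi(v_l)\big)\big\|_\infty\le C\Lambda r.$$
By (7), the same bound holds with $P_n$ in place of $P^\pi$, up to a factor $2$. It is at most $d_{l+1}/2$. ■

### 6.4 An estimate in two norms

From now on, $v=v_J$.

**Lemma 8.** *There is a constant $C_*\ge1$ with the following property. Let $\sigma>0$ and $d_J\le t\le T\le1/2$, with $\ell^{J+2}\sqrt{2hT}\le t$. Then, w.o.p., for all $e\in tB_\infty+\sigma B_2$,*
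$$\Pi_{P_n-P}\big(\psi(v+e^{[T]})-\psi(v)\big)\in C_*\Lambda t\,B_\infty+C_*\ell\sqrt{hT}\,\frac\sigma t\,B_2.$$

**Proof.** Take the screen of Lemma 6 with $\delta=2T$, and write $\hat v=\hat v_J$. W.o.p.,
$$\|v-\hat v\|_\infty\le t,\qquad\omega(v,2T)\le2A\pi.\tag{8}$$
Let $\mathcal N$ be the net of Lemma 5(b). For $b\in\mathcal N$, define the $\mathcal F$-measurable functions
$$\begin{aligned}
f_b&=\mathbf 1_{|b|>t}\big(\psi(\hat v+b^{[T]})-\psi(\hat v)\big)^{[2A\pi]},\\
a_b&=\mathbf 1_{|b|>t}\big(\omega(\hat v+b^{[T]},3t)\wedge2A\pi\big),\\
a&=\omega(\hat v,4t)\wedge2A\pi.
\end{aligned}$$
Put $\epsilon=C\ell\sqrt{hT}\sigma/t$. By Lemma 5(b) and (6), w.o.p., for all $b\in\mathcal N$ and $g\in M$,
$$\Delta(f_b,g)+\Delta(a_b,g)\le\epsilon\|g\|_2,\qquad\sup_x(P^\pi+P)(a|\Phi_x|)\le C\Lambda t.\tag{9}$$

Work on the event where (8) and (9) hold. Given $e$, choose $b\in\mathcal N$ with $\|e-b\|_\infty\le2t$. The functions $v+e^{[T]}$, $\hat v$ and $\hat v+b^{[T]}$ are within $2T$ of $v$. By (8), all differences between the corresponding scores are at most $2A\pi$.

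On $\{|b|\le t\}$, both $v$ and $v+e^{[T]}$ are within $4t$ of $\hat v$. On $\{|b|>t\}$, the function $v+e^{[T]}$ is within $3t$ of $\hat v+b^{[T]}$, and $v$ is within $t$ of $\hat v$. Hence
$$\psi(v+e^{[T]})-\psi(v)=f_b+r+r',\qquad|r|\le a,\quad|r'|\le a_b.$$

By (9), $\Pi_{P^\pi-P}f_b\in\epsilon B_2$ and $\Pi_{P^\pi-P}r\in C\Lambda tB_\infty$. For the last term and any $g\in M$,
$$\langle\Pi_{P^\pi-P}r',g\rangle\le(P^\pi+P)(a_b|g|)\le Ct\,P(w|g|)+\epsilon\|g\|_2.$$
Now $P(w|g|)=\langle\Pi\operatorname{sign}g,g\rangle$, and $\Pi\operatorname{sign}g\in\Lambda B_\infty$. So the right side is at most the support function of $C\Lambda tB_\infty+\epsilon B_2$ at $g$. Thus $\Pi_{P^\pi-P}r'$ belongs to that set.

This proves the inclusion with $P^\pi$ in place of $P_n$, for all $e$ at once. Apply (7), taking for $\Psi(\mu)$ the supremum over $e$ of the gauge of $\Pi_{\mu-P}(\psi(v+e^{[T]})-\psi(v))$ with respect to the resulting convex body. ■

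### 6.5 End of the proof

Let $L=8C_*$ and $\theta=L\Lambda$, so that $8\le\theta\le\ell$. Define
$$t_j=\theta^jd_J,\qquad\epsilon_j=\sqrt{H/t_j}=H^{\kappa/2}\theta^{-j/2},\qquad k=1+\left\lceil\sqrt{2\ln N/\ln\theta}\right\rceil.$$
Define $(\sigma_j)_{j\ge0}$ by $\sigma_1=t_1$ and $\sigma_{j+1}=\epsilon_j\sigma_j$. Our convex body is
$$\mathcal C=\bigcap_{j=1}^k\mathcal C_j,\qquad\mathcal C_j=t_jB_\infty+\sigma_jB_2.$$
Since $\epsilon_0\to0$, we also have $\mathcal C_1\subset(1+\sqrt A)\sigma_1B_2\subset\mathcal C_0$.

*Size of the body.* We have $\sigma_k\le t_1\theta^{-k(k-1)/4}\le t_1/\sqrt N$. Therefore $\mathcal C\subset2t_kB_\infty$.

Write $\Gamma=\Gamma(N,\theta)$, so that $t_k\le\theta^2\Gamma H^{1-\kappa}$. If $\Gamma H^{1-\kappa}>H^{3/4}$, then $\Gamma>H^{-1/8}$, and so $H^{-\kappa}\le\Gamma^\eta$. In all cases,
$$t_k\le\ell^2\max\{H^{3/4},H\Gamma^{1+\eta}\}\le R_n/\ell^2\le\ell^{-2}.\tag{10}$$

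We now bound the three terms of (5), uniformly over $e\in\mathcal C$. Only $O(\ln n)$ events are involved, so they hold together w.o.p.

*First term.* By Lemma 7, $G(v)\in t_0B_\infty\subset\frac18\mathcal C$.

*Second term.* Fix $j$ and write $e=a+b$, with $a\in t_jB_\infty$ and $b\in\sigma_jB_2$. By Lemma 7 and (10), the function $r$ in (4) satisfies $|r|\le C\ell^{-2}(|a|+|b|)$. Split $r$ accordingly and project each part. This gives $Q(v,e)\in C\Lambda\ell^{-2}\mathcal C_j$ for each $j$. Hence $Q(v,e)\in\frac18\mathcal C$.

*Third term.* Fix $0\le j<k$. Put $i=\min(j+c,k)$ and $T=2t_i$. Then $T\le1/2$ and $T\le2\ell^ct_j$, so
$$\ell^{J+2}\sqrt{2hT}\le2\ell^{-2}\epsilon_jt_j\le t_j.$$
Apply Lemma 8 with $(t,\sigma)=(t_j,\sigma_j)$. We have $C_*\Lambda t_j=t_{j+1}/8$, and the last display gives $C_*\ell\sqrt{hT}/t_j\le\epsilon_j/8$. Thus
$$\Pi_{P_n-P}\big(\psi(v+e^{[T]})-\psi(v)\big)\in\tfrac18\mathcal C_{j+1}.$$

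It remains to remove the truncation. If $i=k$, then $e^{[T]}=e$. Otherwise $i=j+c$, and we write $e=a+b$ with $a\in t_iB_\infty$ and $b\in\sigma_iB_2$. Then
$$|\psi(v+e)-\psi(v+e^{[T]})|\le2A\mathbf 1_{|e|>2t_i}\le2A|b|/t_i.$$
By Lemma 5(c) and the Cauchy–Schwarz inequality, the image of this difference under $\Pi_{P_n-P}$ has $\|\cdot\|_2$ norm at most $C\sigma_i/t_i$. But
$$\sigma_i\le H^{\kappa(c-1)/2}\sigma_{j+1}=H^2\sigma_{j+1},\qquad t_i\ge H.$$
So this norm is at most $\sigma_{j+1}/8$. The third term of (5) therefore lies in $\frac14\mathcal C_{j+1}$ for each $j<k$, that is, in $\frac14\mathcal C$.

Adding the three bounds gives $G(v+e)-e\in\frac12\mathcal C$ for all $e\in\mathcal C$. By (3), minimizers exist and satisfy $\|s_n-s_M-v\|_\infty\le t_k$. By Lemma 7 and (10),
$$\|s_n-s_M-u_n\|_\infty\le t_k+JH^{3/4}\le R_n.\qquad■$$

## 7 Proof of Theorem 2

**The tree.** Set $q=\lambda^2\lceil50\ln n\rceil$ and $m_j=q\lambda^j$. Let $k$ be the largest integer such that $q^{3k}\lambda^{k^2/2}\le D$. Our assumptions give $k\ge1$. By maximality of $k$,
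$$2\ln D\,\ln\lambda\le\big((k+1)\ln\lambda+3\ln q\big)^2,$$
and hence
$$\lambda^k\ge\frac{\Gamma(D,\lambda)}{\lambda q^3}.\tag{11}$$

Consider a tree whose root $o$ has height $k$ and whose leaves have height $0$. A node of height $j\ge1$ has $q$ groups of $m_j$ children each. The number of nodes is at most $2q^{2k}\lambda^{k(k+1)/2}\le D$. Add isolated leaves to obtain exactly $D$ nodes.

**The law and the model.** With probability $1/2$, let $X$ be a special point $x_*$, and let $Y$ be uniform on $[-2,2]$.

Otherwise, let $Y$ be uniform on $[-1,1]$ and choose a node $a$ uniformly. We say that the observation is *at* $a$. If $a$ is a leaf, put $X=a$. If not, choose one child $b_r$ uniformly in each of its $q$ groups, together with uniform signs $\varepsilon_r$, and put $X=(a,(b_r,\varepsilon_r)_{r\le q})$. All these choices are independent.

The model consists of the functions $s_\beta$, $\beta\in\mathbb R^D$, defined by
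$$s_\beta(x_*)=n^{-2}\beta_o,\qquad s_\beta(a)=\beta_a,\qquad s_\beta\big(a,(b_r,\varepsilon_r)_r\big)=\beta_a+\frac{2\lambda}q\sum_{r=1}^q\varepsilon_r\beta_{b_r}.$$
Averaging over the signs shows that $\|s_\beta\|_\infty\ge|\beta_o|$.

**The assumptions.** By symmetry and convexity, the zero function minimizes the risk. The score is $\psi(z,t)=\mathbf 1_{t\ge y+1}-\mathbf 1_{t<y-1}$. Under either noise law, its mean is $t/2$ for $|t|\le1$. So (Ac) holds with $A=2$ and $w=1/2$.

Write $s_\beta=\sum_a\beta_ae_a$. The random signs make the functions $e_a$ orthogonal. Since $q\ge4\lambda^2$ and $D\le n$,
$$\|e_a\|_2^2\ge\frac1{4D},\qquad P(w|e_a|)\le\frac3{4D},\qquad\sum_ae_a^2\le2,\qquad\sum_a|e_a|\le1+2\lambda.$$
As $\Phi_x=\sum_ae_a(x)e_a/\|e_a\|_2^2$, we obtain
$$\Phi_x(x)\le8D,\qquad P(w|\Phi_x|)\le3(1+2\lambda)\le8\lambda.$$
This proves (i). Normalizing the $e_a$ in $L_2(P^X)$ proves (ii), because $\sqrt2(1+2\lambda)\le4\lambda$.

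Almost surely, $\psi(0)$ vanishes away from $x_*$. Hence $\|u_n\|_\infty\le\sup_x|\Phi_x(x_*)|\le4D/n^2\le4/n$.

**Tight observations.** Put
$$\tau_0=\min\Big\{\frac D{24n},\frac1{3\lambda^k}\Big\},\qquad\tau_j=\lambda^j\tau_0.$$
Call an observation at a node of height $j$ *tight* if $1-|Y_i|<3\tau_j$. The expected number of tight observations at such a node is $3n\tau_j/(2D)\le\lambda^j/16$.

Let $E$ be the event that both of the following hold:

- each node of height $j\ge1$ carries at most $m_j/8$ tight observations;
- each group of $m_1$ leaves carries at most $m_1/8$ tight observations in total.

Each count is binomial, with mean at most half its threshold, and each threshold is at least $q/4$. Chernoff's bound gives $\mathbb P(E^c)\le2De^{-q/24}\le n^{-2}$. The event $E$ depends only on the nodes of the observations and on the responses.

Consider a tight observation at a node of positive height. Call one of its chosen children *free* if no other tight observation chose that child and, when the child is a leaf, it carries no tight observation.

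Condition on everything except the children chosen by this observation. On $E$, its $q$ choices fail to be free independently, each with probability at most $1/4$. By Hoeffding's inequality, fewer than $q/2$ are free with probability at most $e^{-q/8}$. So, with probability at least $1-2n^{-2}$, every tight observation at positive height has at least $q/2$ free children. We work on this event.

**The cascade.** Choose either sign for $\beta_o=\pm\tau_k$, and set the coefficients of the isolated leaves to zero. We define the other coefficients downward from the root, keeping $|\beta_a|\le\tau_j$ at height $j$.

Suppose that $\beta_a$ is defined, where $a$ has height $j\ge1$. For each tight observation $i$ at $a$, let $q_i\ge q/2$ be its number of free children. For each of these children $b_r$, set
$$\beta_{b_r}=-\varepsilon_r\,\frac q{2\lambda q_i}\,\beta_a.$$
Give all other children of $a$ the value zero. No child is assigned twice, and $|\beta_{b_r}|\le\tau_j/\lambda=\tau_{j-1}$.

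At every tight observation, including those at leaves, we now have $s_\beta(X_i)=0$. At any other observation at height $j$,
$$|s_\beta(X_i)|\le3\tau_j\le1-|Y_i|.$$
Thus $s_\beta$ has zero loss at every observation with $X_i\ne x_*$.

**The special point.** The remaining observations contribute
$$F_*(\beta_o)=\sum_{i:X_i=x_*}\big(|Y_i-n^{-2}\beta_o|-1\big)_+.$$
With probability at least $1-1/n$, none of these $|Y_i|$ is within $n^{-2}$ of $1$. Then $F_*$ is affine on $[-1,1]$, with slope $-n^{-2}S$, where
$$S=\#\{i:Y_i>1\}-\#\{i:Y_i<-1\}.$$
The variable $S$ is a sum of $n$ independent variables, each equal to $1$ or $-1$ with probability $1/8$ and to $0$ otherwise. So $\mathbb P(S=0)=O(n^{-1/2})$.

By symmetry, suppose that $S>0$. By convexity, $F_*$ is strictly decreasing on $(-\infty,1]$. The empirical loss is nonnegative, convex and piecewise affine, so it has minimizers. Let $\hat\beta$ be any of them. Comparing it with the cascade started from $\beta_o=\tau_k$ gives $F_*(\hat\beta_o)\le F_*(\tau_k)$. Hence $\hat\beta_o\ge\tau_k$, and
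$$\|s_n\|_\infty\ge\tau_k=\min\Big\{\frac13,\frac{D\lambda^k}{24n}\Big\}.$$
Since $24\lambda q^3\le(\lambda\ln n)^7$ for large $n$, (11) proves (iii). ■
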